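# Searching Without Training in Branch-and-Bound Algorithms: Node Ordering on Low-Rank Random Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

The node order of a branch-and-bound solver is usually tuned by hand or learned from solved instances. We determine how much such tuning can gain on random trees in which subtrees are independent given their roots and the law of each expansion is an unknown linear function of $d$ known features. Our rule needs no training: it expands a random member of a maximum-volume set of open nodes. When node bounds are encoded in the features, its expected time to reach any attainable objective value is at most $d$ times that of *any* adaptive algorithm, even one that knows the distribution. No untrained rule guarantees a smaller factor. When bounds instead accumulate along paths, one variant keeps the factor $d$ for indicator features. For general features, another reaches any target in $\tilde O(dB)$ expansions with nearly the probability that any algorithm achieves in $B$. Multiplicative errors in the linear model do not compound with depth. Finally, given observed node types and a finite class $\mathcal M$ of models containing the true one, $O(\varepsilon^{-2}\log|\mathcal M|)$ truncated runs on *unsolved* instances predict, to within $\varepsilon$, how every algorithm behaves under a given node limit.

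## 1 Introduction

A branch-and-bound (B&B) solver that is stopped early returns its incumbent, whose quality depends on the order in which nodes were explored. He, Daumé III and Eisner [1] noted that no general method for choosing this order came with a guarantee. They proposed to learn one from solved instances, using node features such as bounds, depth and pseudocosts, and they left time budgets to future work. Two questions lie behind this program. Can a general node order be proved to compete with the best strategy for each problem family? And how much of that strategy's advantage requires training?

We answer both questions for *low-rank random trees*. In this model each expansion is a fresh random experiment whose law is linear in $d$ node features, with unknown coefficients. It includes the classical trees with independent edge costs [2, 3]. Our policies never estimate which node is best. They keep the search spread over the feature directions present in the queue.

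- **A guarantee against every algorithm.** The competitor may know the distribution and use the whole search history. If bounds are encoded in the features, or the features are indicators, one policy is within a factor $d$ of every competitor in expected time, for all target values at once (Theorem 1). The factor $d$ is exactly optimal (Theorem 2).

- **Node limits and inexact features.** The guarantee extends to hard node limits, and to general features with additive bounds, at the cost of logarithmic factors and a small loss in probability. If the features predict expansions only within a factor $\kappa$, we pay that factor once, however deep the tree is.

- **Learning without solved problems.** Given observed node types and a finite class containing the true model, logs of our policy suffice to choose a near-optimal algorithm for a given node limit, with no factor $d$ (Theorem 3). No training instance has to be solved.

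The main difficulty is that a node can be expanded only once. Our policy may never expand the competitor's preferred node, and the nodes it expands instead may be ones the competitor needs later. Substituting one node for another at each of $D$ levels would lose a factor $d^D$. We show that each step makes a $1/d$ share of the best possible progress in a Gittins-type potential that the policy never computes.

## 2 The Branch-and-Bound Framework: Low-Rank Random Trees

We minimize. A node $v$ has a *type* $x_v$, which describes its subproblem, and a *bound* $c_v\in\mathbb R$. Expanding $v$ reveals an *outcome* drawn from a kernel $P(\cdot\mid x_v)$. The outcome specifies

- a number $\Delta_0\in\mathbb R\cup\{\infty\}$, meaning that a solution of value $c_v+\Delta_0$ is found (none if $\Delta_0=\infty$);
- finitely many pairs $(x_i,\Delta_i)$, giving children with types $x_i$ and bounds $c_v+\Delta_i$.

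It may also carry other information. Given the children's types and bounds, their subtrees are generated independently in the same way. Types and outcomes range over standard Borel spaces, all maps are measurable, and the tree may be infinite. For a function $g$ on outcomes we write $Pg(x)=\int g(y)\,P(dy\mid x)$.

Search starts from a given finite queue $\mathcal L$ of open nodes, usually the root alone. An *algorithm* repeatedly expands an open node, chosen from its history and private randomness, and may stop at any time. Pruning a node amounts to never choosing it. We draw the whole tree in advance, so different algorithms can run on the same tree.

Let $U_t^A$ be the best value that $A$ has found after $t$ expansions, with $U_0^A=\infty$. For a target $\tau\in\mathbb R$, let $T_\tau^A=\min\{t:U^A_t\le\tau\}$, possibly infinite. Let $Z_\tau$ be the event that the tree contains a solution of value at most $\tau$, and let OPT be the infimum of all solution values. For a fixed ceiling $\bar u\in\mathbb R$, the unnormalized *primal integral* (cf. [4]) is

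$$\mathrm{PI}^A=\sum_{t\ge0}\bigl(\min(U_t^A,\bar u)-\min(\mathrm{OPT},\bar u)\bigr).$$

Our policies see only the bounds and the features $\phi(x_v)\in\mathbb R^d$. The model has **rank $d$ and distortion $\kappa\ge1$** if there is a vector $\mu$ of $d$ finite signed measures such that, for all types $x$ and outcome events $E$,

$$\langle\phi(x),\mu(E)\rangle\le P(E\mid x)\le\kappa\,\langle\phi(x),\mu(E)\rangle. \tag{1}$$

The policy is not told $\mu$. For $\kappa=1$, this is the linear MDP condition [5] imposed on a tree-structured process as in [6]. For $\kappa>1$, a type may contain information that the competitor sees and we do not.

A model is **flat** if all initial bounds and all child increments are zero. Any information about bounds must then be part of the type.

For example, take a tree with solutions at depth $D$ and independent edge costs whose laws depend arbitrarily on the level. Using the indicator of the level as $\phi$ gives rank at most $D+1$. If each level has $k$ kinds of node, the rank is at most $k(D+1)$. If an expansion follows one of $d$ unknown regimes with known probabilities $\phi(x)$, the rank is $d$, although there may be infinitely many types.

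## 3 Control Policies Without Training

Our policies share one property: whatever an open node could produce, the node they select has a comparable chance of producing it, from a bound that is no worse.

**Covering policies.** Let $\Lambda\ge1$ and $\gamma\ge0$. A policy is *$(\Lambda,\gamma)$-covering* if, whenever $\mathcal L\ne\emptyset$, it draws the next node from a distribution $w$ on $\mathcal L$ such that

$$\sum_{u\in\mathcal L:\ c_u\le c_s}w_u\,Pg(x_u)\ \ge\ \frac{Pg(x_s)-\gamma}{\Lambda} \tag{2}$$

for every $s\in\mathcal L$ and every $[0,1]$-valued function $g$ on outcomes.

**Spanners.** A *$C$-spanner* of $\mathcal L$ is a subset whose feature vectors are linearly independent and express every open node's feature vector with coefficients in $[-C,C]$. By Cramer's rule, a basis of maximum volume is a 1-spanner. For every fixed $C>1$, a $C$-spanner can be computed in polynomial time [7].

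**Algorithm 1** Selection by spanners or contours

- **SPAN:** find a 1-spanner of $\mathcal L$ and expand a uniformly random member.
- **CONTOUR**, for indicator features $\phi(x)\in\{e_1,\dots,e_d\}$: choose uniformly among the feature values present in $\mathcal L$, and expand the node of smallest bound with that value.

**Algorithm 2** Selection by novelty, **NOVEL**$(\xi)$, for $0<\xi<1$

1. Let $\alpha(v)$ be the coordinates of $\phi(x_v)$ in a 2-spanner of $\mathcal L$. Set $S\leftarrow(\xi^2/d)I$.
2. Scan $\mathcal L$ by increasing bound. If $\alpha(v)^\top S^{-1}\alpha(v)>1$, put $v$ on a shortlist and set $S\leftarrow S+\alpha(v)\alpha(v)^\top$.
3. Expand a uniformly random shortlisted node.

Each rule is applied afresh at every step, and the other nodes stay in the queue. CONTOUR is a randomized form of cyclic best-first search [8].

**Proposition 1.** *In a model of rank $d$ and distortion $\kappa$, these policies are covering with the following parameters.*

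| Policy | Further assumption | $\Lambda$ | $\gamma$ |
|---|---|---|---|
| SPAN | flat model | $\kappa d$ | $0$ |
| CONTOUR | indicator features | $\kappa d$ | $0$ |
| NOVEL$(\xi)$ | none | $4\kappa d\log_2(4d/\xi)$ | $\kappa\xi$ |

The proof is in Appendix A. Using a $C$-spanner in SPAN multiplies $\Lambda$ by $C$.

## 4 Analysis

Our main result is that the one-step condition (2) controls the entire search.

**Theorem 1.** *In any tree model of Section 2, let $\pi$ be a $(\Lambda,\gamma)$-covering policy. Let $A$ be any algorithm, which may know $P$ and see the types. The following hold for every target $\tau$ and every integer $B\ge1$.*

*(a) For every $q\in(0,1)$,*

$$\mathbb E\,(1-q/\Lambda)^{T^\pi_\tau}\ \ge\ \mathbb E\,(1-q)^{T^A_\tau}-\gamma/q.$$

*(b) If $\gamma=0$, then $\mathbb E[T^\pi_\tau\mathbf 1_{Z_\tau}]\le\Lambda\,\mathbb E[T^A_\tau\mathbf 1_{Z_\tau}]$ and $\mathbb E\,\mathrm{PI}^\pi\le\Lambda\,\mathbb E\,\mathrm{PI}^A$.*

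*(c) If $\delta\in(0,1)$ and $n\ge9\Lambda B\ln(2/\delta)$, then*

$$\Pr(U_n^\pi\le\tau)\ \ge\ \Pr(U_B^A\le\tau)-\delta-4\gamma B.$$

*(d) Suppose OPT is a discrete random variable with entropy $H<\infty$ in nats. If $\varepsilon\in(0,1)$, $\gamma\le\varepsilon/(48B)$ and $n\ge\lceil32(1+H)/\varepsilon^2\rceil\,\lceil9\Lambda B\ln(24/\varepsilon)\rceil$, then on the same tree*

$$\Pr(U_B^A=\mathrm{OPT}<U_n^\pi)\le\varepsilon.$$

To read (a), suppose that $A$ is interrupted with probability $q$ before each expansion, and $\pi$ with probability $q/\Lambda$. When $\gamma=0$, the final incumbent of $\pi$ is stochastically at least as good as that of $A$.

Under the assumptions of Proposition 1, SPAN and CONTOUR satisfy all four parts with $\Lambda=\kappa d$, without knowing the target or the budget. For general features and additive bounds, NOVEL$(\delta/(4\kappa B))$ loses at most $2\delta$ in (c), with

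$$n=O\bigl(\kappa dB\log(2/\delta)\log(2\kappa dB/\delta)\bigr).$$

Part (d) concerns finding an exact optimum. There $H$ is at most the logarithm of the number of possible optimal values.

The proof uses two lemmas. Fix $\tau$ and $q$, put $\beta=1-q$, and call finding a solution of value at most $\tau$ a *success*. We attach to each node $v$ an auxiliary random score $K_v\in[0,1]$, whose law depends only on $(x_v,c_v)$. Given these laws, define $J_v$ by drawing an outcome of $v$. On a success, $J_v=1$. Otherwise $J_v$ is the maximum of independent scores of the children, an empty maximum being $0$.

**Lemma 1.** *The laws of the scores can be chosen so that, for all nodes $v$ and all $m\in[0,1]$,*

$$\mathbb E\max(m,K_v)=\max\bigl(m,\ \beta\,\mathbb E\max(m,J_v)\bigr), \tag{3}$$

*and so that $G_m(c,y)=\mathbb E[(J_v-m)_+\mid c_v=c,\text{ outcome }y]$, which does not depend on $x_v$, is nonincreasing in $c$.*

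These are the capped values of bandit and search theory [9, 10, 11]. Define the potential $\Phi$ to be $1$ after a success, and otherwise $\mathbb E\max_{v\in\mathcal L}K_v$ with independent scores. Before a success, let $\Phi_u$ be the expected potential after expanding $u\in\mathcal L$.

**Lemma 2.** *Every $u\in\mathcal L$ satisfies $\beta\Phi_u\le\Phi$. If $w$ satisfies (2), then*

$$\Phi\ \le\ (1-q/\Lambda)\sum_u w_u\Phi_u+\gamma/\Lambda.$$

Both lemmas are proved in Appendix A.

**Proof of Theorem 1(a).** Write $\Phi^{(t)}$ for the potential after $t$ steps. Under $A$, Lemma 2 makes $\beta^t\Phi^{(t)}$, stopped at $T_\tau^A$, a nonnegative supermartingale. Hence $\mathbb E\,\beta^{T_\tau^A}\le\Phi^{(0)}$.

Under $\pi$, put $\rho=1-q/\Lambda$ and $T=T_\tau^\pi$. The potential stays at $0$ if the queue empties before a success. Iterating the second inequality of Lemma 2 therefore gives

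$$\Phi^{(0)}\le\mathbb E\bigl[\rho^{\,t\wedge T}\Phi^{(t\wedge T)}\bigr]+\frac\gamma\Lambda\sum_{i\ge0}\rho^i\le\mathbb E\,\rho^T+\rho^t+\frac\gamma q .$$

Let $t\to\infty$. ∎

**Proof of Theorem 1(b).** For any algorithm, $T_\tau=\infty$ outside $Z_\tau$. By monotone convergence,

$$\mathbb E[T_\tau\mathbf 1_{Z_\tau}]=\lim_{q\downarrow0}\frac{\Pr(Z_\tau)-\mathbb E(1-q)^{T_\tau}}{q}.$$

So (a) gives the first claim. The second follows by integrating, because $\mathrm{PI}=\int_{-\infty}^{\bar u}T_\tau\mathbf 1_{Z_\tau}\,d\tau$. ∎

Parts (c) and (d) are proved in Appendix B. We next show that the factor $d$ cannot be reduced.

**Theorem 2.** *For every $d$ and $\varepsilon>0$ there are $d$ flat models on infinite binary trees, all with rank $d$, distortion $1$ and the same indicator features, with the following property. Any algorithm $\pi$ that is not told the model has, in one of them,*

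$$\mathbb E\,T_0^\pi\ge(d-\varepsilon)\inf_A\mathbb E\,T_0^A,$$

*and the infimum is finite.*

*Proof.* The types are the residues modulo $d$, and the root has type $0$. A node of type $i$ has children of types $i$ and $i+1$. In model $j$, each node of type $j$ yields a solution of value $0$ with probability $\eta$, and there are no other solutions. An algorithm that knows $j$ needs at most $d+1/\eta$ expansions in expectation.

Until a solution appears, $\pi$ sees the same observations in all the models. Let $n_j(t)$ count the type-$j$ nodes among its first $t$ expansions when no solution is reported. In model $j$ we have $\Pr(T^\pi_0>t)=\mathbb E(1-\eta)^{n_j(t)}$. Since $\sum_jn_j(t)\le t$, convexity shows that the average of these probabilities is at least $(1-\eta)^{t/d}$. Summing over $t$, some model has

$$\mathbb E\,T_0^\pi\ge\frac1{1-(1-\eta)^{1/d}}.$$

This is asymptotic to $d/\eta$ as $\eta\to0$. ∎

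One solved instance reveals $j$ in this example. Thus, on flat models of rank $d$ and distortion $1$, a single training instance can gain a factor arbitrarily close to $d$ in expected time. No amount of training can gain more over SPAN.

## 5 Applications

**Trees with independent costs.** Consider a depth-$D$ tree with independent edge costs and arbitrary, unknown laws at each level. CONTOUR picks a random nonempty level and expands its best node. By Theorem 1(b), it is within a factor $D+1$ of every algorithm at every target. This covers the Karp–Pearl model [2] and the continuous random energy model. For the latter, Legrand and Maillard [12] analyze beam search and ask how well general algorithms can do. We obtain an explicit rule that is optimal up to this factor among algorithms that explore from the root. We make no claim about beam search itself.

**Protecting a learned policy.** At each step, follow a covering policy with probability $p$ and any other selection policy otherwise, leaving unexpanded nodes in the queue. The mixture is $(\Lambda/p,\gamma)$-covering. Theorem 1 therefore applies even if the other policy was trained on the wrong problem family.

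**Learning from unsolved problems.** Now suppose that types are observed, the search starts from a single root, and nodes have at most two children. A *logging run of length $n$* executes SPAN for $n$ steps, ignoring bounds and solutions, and then expands each node then open once. It uses at most $2n+1$ expansions.

**Theorem 3.** *Let $P$ have rank $d$ and distortion $\kappa$ with known features; it need not be flat. Let $\mathcal M$ be a finite class of kernels that contains $P$ and has densities with respect to a common measure. Given $B\ge1$ and $\varepsilon,\delta\in(0,1)$, make*

$$N=\lceil72\varepsilon^{-2}\ln(|\mathcal M|/\delta)\rceil$$

*logging runs of length $n=\lceil9\kappa dB\ln(72/\varepsilon^2)\rceil$ on independent trees. Let $\hat P\in\mathcal M$ maximize their likelihood. With probability at least $1-\delta$, simultaneously for all algorithms $A$, the laws of the first $B$ steps of $A$ under $P$ and $\hat P$ are within $\varepsilon$ in total variation.*

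The proof is in Appendix C. Consequently, for any $[0,1]$-valued objective depending on the first $B$ steps, an algorithm optimal under $\hat P$ is within $2\varepsilon$ of optimal under $P$. The objective may be chosen after the data are collected. The number of instances depends on the model only through $\ln|\mathcal M|$. This is a statistical guarantee; we do not claim that optimizing under $\hat P$ is computationally efficient.

**Other function classes.** Linearity is used only to establish (2). Let $\mathcal F$ be any convex cone of nonnegative functions of the features that contains the constant $1$. Say that a model is *$(\mathcal F,\kappa)$-realizable* if for every $[0,1]$-valued $g$ some $f\in\mathcal F$ satisfies $f(\phi(x))\le Pg(x)\le\kappa f(\phi(x))$ for all $x$. Define

$$\Lambda(\mathcal F)=\sup_X\ \min\Bigl\{\sum_{a\in X}\lambda_a:\ \lambda\ge0,\ \sum_{a\in X}\lambda_af(a)\ge f(s)\ \text{ for all }s\in X,\ f\in\mathcal F\Bigr\},$$

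where $X$ ranges over finite nonempty sets of feature values. For instance, $\Lambda(\mathcal F)=1$ for increasing functions of one real score, and $\Lambda(\mathcal F)\le2$ for convex ones.

**Theorem 4.** *If $\Lambda(\mathcal F)<\infty$, one policy is $(\kappa\Lambda(\mathcal F),0)$-covering on all flat $(\mathcal F,\kappa)$-realizable models. Conversely, fix $\kappa>1$. Suppose an algorithm that is not told the model satisfies the conclusion of Theorem 1(a), with ratio $\Lambda$ and $\gamma=0$, for all such models and initial queues. Then $\Lambda\ge\Lambda(\mathcal F)$.*

The proof is in Appendix D. As $\kappa\downarrow1$, this identifies the best untrained ratio on flat models for every such class.

## 6 Related Work

He et al. [1] bound the number of branches in terms of their classifiers' error rates. Later theory includes regret bounds for imitation in beam search [13], sample complexity for tuning tree search [14], and expansion bounds in terms of a given policy's probabilities [15]. Cheng and Basu [16] show that accurate local imitation can still produce exponentially larger trees. Our guarantee needs a distributional assumption, but it needs no expert and its benchmark is every adaptive algorithm.

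Random trees have long been used to analyze B&B. Smith [3] proved that best-bound search is optimal in his model. Karp and Pearl [2] and Pemantle [17] studied the cost of finding near-optimal paths with identically distributed costs. Aldous and Vazirani [18] analyzed a population method for reaching deep nodes. When the distribution is known, several search objectives are optimized by index policies [9, 10, 11, 19]. Identity (3) is Whittle's retirement equation [9] adapted to our setting, and the first inequality of Lemma 2 is its standard consequence. The new step is the second inequality, which applies to a policy that knows neither the distribution nor the indices.

Spreading effort over kinds of node is an established heuristic. It appears in cyclic best-first search [8], type-based exploration [20], novelty search [21] and Go-Explore [22]. The analysis in [8] compares cyclic search with best-first search. For $d$ fully observed types in a flat model, a factor-$d$ guarantee also follows from the familiar coupling that samples each type's outcomes in advance. That coupling relies on interchangeable nodes, and under (1) no two open nodes need have the same law. To our knowledge, no comparison with all adaptive algorithms was known under (1).

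Our tools also come from online learning and reinforcement learning. Spanners are due to Awerbuch and Kleinberg [7] and have been used to explore low-rank MDPs [23]. The determinant argument for NOVEL is standard in linear bandits [24], and $\Lambda(\mathcal F)$ is related to total sensitivity [25]. Theorem 3 follows the pattern of reward-free model learning [26], with Hellinger arguments related to [27, 28].

Guarantees for linear and low-rank MDPs [5, 23, 26] compare, up to an additive error, with the best policy for a *single trajectory*. That benchmark can be exponentially weaker than search. If each node has two children with probability $3/4$ and none otherwise, a single dive reaches depth $D$ with probability $(3/4)^D$. Depth-first search reaches it with constant probability in $O(D)$ expansions.

## 7 Conclusion

On flat random trees of rank $d$ and distortion $1$, the worst-case price of searching without training is exactly $d$. The same argument handles additive bounds, approximate features and node limits, and it shows how to collect training data without solving any instance.

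The results count expansions until a good solution is found. They do not bound the cost of proving optimality, and we report no experiments. Independent subtrees are an idealization of integer programs, whose subproblems share data. The rank assumption also has real content. If every instance hides its only solution at the same one of $2^D$ otherwise identical leaves, one solved instance gives an exponential gain. Measuring $\kappa d$ for practical feature sets, and allowing dependence between subtrees, are natural next steps.

## Appendix A Proofs of Proposition 1 and the Lemmas

**Proof of Proposition 1.** Fix $g$ with values in $[0,1]$, and put $f(v)=\langle\phi(x_v),\int g\,d\mu\rangle$. By (1),

$$0\le f(v)\le Pg(x_v)\le\min(1,\kappa f(v)).$$

For SPAN, let $b_1,\dots,b_r$ be the spanner, where $r\le d$. Linearity and nonnegativity give $f(s)\le\sum_if(b_i)$. Hence $Pg(x_s)\le\kappa\sum_iPg(x_{b_i})$. All bounds are equal and each $b_i$ has weight at least $1/d$, so (2) follows.

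For CONTOUR, let $u$ be the representative of the feature value of $s$. Then $c_u\le c_s$, $w_u\ge1/d$, and $Pg(x_s)\le\kappa f(s)=\kappa f(u)\le\kappa Pg(x_u)$.

For NOVEL, let $b_1,\dots,b_r$ be the 2-spanner and let $k$ be the length of the shortlist. We have $k\ge1$, since $b_1$ passes the test if no earlier node has. Each addition more than doubles $\det S$ and raises its trace by at most $4r$. Comparing determinant and trace gives

$$2^k\le(1+4kd/\xi^2)^d.$$

Put $j=k/d$. If $j\ge1$, then $2^j\le5jd^2/\xi^2\le10\cdot2^{j/2}d^2/\xi^2$. In either case $k\le4d\log_2(4d/\xi)$.

Now $f(v)=\langle\alpha(v),\theta\rangle$, where $\theta_i=f(b_i)\in[0,1]$. Suppose $s$ is not shortlisted, and let $S$ be the matrix when $s$ is scanned. By Cauchy–Schwarz,

$$f(s)^2\le\theta^\top S\theta\le\xi^2+\sum_uf(u)^2,$$

where $u$ ranges over the nodes already shortlisted. These all have $c_u\le c_s$. It follows that $Pg(x_s)\le\kappa\xi+\kappa\sum_uPg(x_u)$, which gives (2) because $w_u=1/k$. If $s$ is shortlisted, its own term gives (2). ∎

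**Proof of Lemma 1.** For $[0,1]$-valued variables, write $X\preceq X'$ if $\mathbb E\max(m,X)\le\mathbb E\max(m,X')$ for all $m\in[0,1]$. Taking maxima of independent variables preserves this order, as one sees by replacing them one at a time.

Start with $K_v^{(0)}=0$. Given the laws $K^{(n)}$, define $J=J_v^{(n)}$ from them. The function $m\mapsto\beta\,\mathbb E\max(m,J)-m$ is continuous and strictly decreasing. It is nonnegative at $0$ and negative at $1$. Its unique zero $\sigma$ satisfies $\beta\,\mathbb E(J-\sigma)_+=q\sigma$.

Let $K_v^{(n+1)}$ equal $\sigma$ with probability $q$, and $\min(J,\sigma)$ otherwise, using an independent coin. For $m\ge\sigma$ we have $\mathbb E\max(m,K_v^{(n+1)})=m$. For $m<\sigma$,

$$\mathbb E\max(m,K_v^{(n+1)})=q\sigma+\beta\bigl(\mathbb E\max(m,J)-\mathbb E(J-\sigma)_+\bigr)=\beta\,\mathbb E\max(m,J).$$

Thus (3) holds with $K^{(n+1)}$ on the left and $J^{(n)}$ on the right.

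Induction now shows that $K_v^{(n)}$ is $\preceq$-nondecreasing in $n$. It also shows that $K_v^{(n)}$ is $\preceq$-nonincreasing in $c_v$ for a fixed type. Indeed, for a fixed outcome, lowering $c_v$ preserves a success and lowers the bounds of all children.

The functions $m\mapsto\mathbb E\max(m,K_v^{(n)})$ therefore converge pointwise. Such a function determines the law, since its right derivative is the distribution function. By compactness, the laws converge weakly to the law of some $K_v$. For each outcome, the conditional law of $J_v^{(n)}$ then converges to that of $J_v$. Bounded convergence gives (3), and the monotonicity in $c$ passes to the limit. ∎

**Proof of Lemma 2.** Write $\Psi_u(m)=\mathbb E\max(m,J_u)$, and let $M_u$ be the maximum score of the open nodes other than $u$. By the definition of $J_u$ and by (3),

$$\Phi_u=\mathbb E\,\Psi_u(M_u),\qquad\Phi=\mathbb E\max\bigl(M_u,\ \beta\Psi_u(M_u)\bigr). \tag{4}$$

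This proves $\beta\Phi_u\le\Phi$.

Let $\sigma_u$ be the unique solution of $\beta\Psi_u(\sigma_u)=\sigma_u$. Taking $m=\sigma_u$ in (3) shows that $K_u\le\sigma_u$ almost surely. Let $s\in\mathcal L$ maximize $\sigma_u$, and put $\sigma=\sigma_s$. Every $M_u$ is then at most $\sigma$. If $\sigma=0$, then $\Phi=0$ and there is nothing more to prove.

Otherwise put $a_u=\mathbb E(J_u-\sigma)_+$. Since $\sigma\ge\sigma_u$, we have $\beta(\sigma+a_u)=\beta\Psi_u(\sigma)\le\sigma$, with equality for $u=s$. Hence

$$a_s=q\sigma/\beta,\qquad\omega_u:=a_u/a_s\in[0,1].$$

For every $m\le\sigma$,

$$m+a_u\le\Psi_u(m)\le\Psi_u(\sigma)\le a_s/q. \tag{5}$$

It follows that $m\le\Psi_u(m)-\omega_ua_s\le(1-q\omega_u)\Psi_u(m)$. Also $\beta\le1-q\omega_u$. Both arguments of the maximum in (4) are therefore at most $(1-q\omega_u)\Psi_u(M_u)$, and so

$$\Phi\le(1-q\omega_u)\Phi_u.$$

Put $\bar\Phi=\sum_uw_u\Phi_u$ and $\bar\omega=\sum_uw_u\omega_u$. Convexity of $\omega\mapsto1/(1-q\omega)$ gives $\Phi\le(1-q\bar\omega)\bar\Phi$.

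Apply (2) to the node $s$ and the function $g=G_\sigma(c_s,\cdot)$. We have $Pg(x_s)=a_s$. By Lemma 1, $Pg(x_u)\le a_u$ whenever $c_u\le c_s$. Thus $\bar\omega\ge(1-\gamma/a_s)/\Lambda$, and

$$\Phi\le\Bigl(1-\frac q\Lambda\Bigr)\bar\Phi+\frac\gamma\Lambda\cdot\frac{q\bar\Phi}{a_s}.$$

Finally, $q\bar\Phi\le a_s$ by (4) and (5). ∎

## Appendix B Proof of Theorem 1(c) and (d)

Both parts use a *replay* argument. Condition on the history $\mathcal H_t$ of the first $t$ steps of $\pi$, including types. The subtrees below the open nodes are still independent and follow the model, and $\pi$ is still covering from this queue. We can replay $A$ from its start, reading known outcomes from $\mathcal H_t$ and paying only for new expansions. This defines an algorithm started from the current queue. If $U_t^\pi>\tau$, it reaches $\tau$ within $B$ expansions with probability at least $\Pr(U_B^A\le\tau\mid\mathcal H_t)$.

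**Part (c).** Take $q=1/(2B)$, so that $(1-q)^B\ge1/2$. Put $\rho=1-q/\Lambda$, $T=T_\tau^\pi$ and $p=\Pr(U_B^A\le\tau)-4\gamma B$. Applying (a) to the replay on the event $T>t$ and averaging gives

$$R_t:=\mathbb E[\rho^{T-t}\mathbf 1_{T>t}]\ge\tfrac12\Pr(U_B^A\le\tau,\ T>t)-2\gamma B\ge\tfrac12\bigl(p-\Pr(T\le t)\bigr).$$

Let $V_t=\mathbb E\,\rho^{(T-t)_+}$, which is at least $\Pr(T\le t)$. Then

$$V_{t+1}-V_t=(\rho^{-1}-1)R_t\ge(1-\rho)R_t\ge\frac{p-V_t}{4\Lambda B}.$$

Hence $p-V_t\le e^{-t/(4\Lambda B)}$. For any $t'$ we also have $V_t\le\Pr(T\le t+t')+\rho^{t'}$. Choose $t=\lceil4\Lambda B\ln(2/\delta)\rceil$ and $t'=\lceil2\Lambda B\ln(2/\delta)\rceil$. Then $\Pr(T\le t+t')\ge p-\delta$ and $t+t'\le9\Lambda B\ln(2/\delta)$. ∎

**Part (d).** Consider the first $k=\lceil32(1+H)/\varepsilon^2\rceil$ phases of length $\lceil9\Lambda B\ln(24/\varepsilon)\rceil$. In each phase, (c) applies with total loss at most $\zeta=\varepsilon/6$.

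Condition on the history at the start of a phase, and let $U$ be the incumbent then. Define three conditional quantities:

- $z=\Pr(U_B^A=\mathrm{OPT}<U)$;
- $r$, the probability that $\pi$ first finds an optimal solution in this phase;
- $I$, the mutual information between OPT and the phase's transcript.

We claim that

$$z^2\le16(r+I+\zeta^2). \tag{6}$$

This is clear if $z\le4\zeta$. Otherwise, let $\tau$ be a median of OPT conditional on $U_B^A=\mathrm{OPT}<U$. Then $\tau<U$, and each of the events $\{U_B^A\le\tau\}$ and $F=\{\mathrm{OPT}\ge\tau\}$ has probability at least $z/2$.

Let $E$ be the event that $\pi$ reaches $\tau$ in this phase. By replay and (c), $\Pr(E)\ge z/2-\zeta\ge z/4$. Thus $b:=\Pr(E)\Pr(F)\ge z^2/8$. On $E\cap F$ the new incumbent is optimal and the old one is not, so $a:=\Pr(E\cap F)\le r$.

Kullback–Leibler divergence is at least the sum of squared differences of square roots of the probabilities. By data processing, $I\ge(\sqrt a-\sqrt b)^2$. Hence $b\le2a+2I$, which proves (6).

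Summed over the phases, the expectations of $r$ total at most $1$. By the chain rule, those of $I$ total at most $H$. In every phase, $\mathbb Ez\ge\Pr(U_B^A=\mathrm{OPT}<U_n^\pi)$. Averaging (6) and using Jensen's inequality gives

$$\Pr(U_B^A=\mathrm{OPT}<U_n^\pi)^2\le\frac{16(1+H)}k+16\zeta^2\le\varepsilon^2. \qquad ∎$$

## Appendix C Proof of Theorem 3

Put $\eta=\varepsilon^2/36$. All expectations are under $P$. Fix $P'\in\mathcal M$, write $p,p'$ for the densities, and set

$$h(x)=1-\int\sqrt{p(y\mid x)\,p'(y\mid x)}\,dy.$$

For an expansion of a node of type $x$, let $\ell=\sqrt{p'(y\mid x)/p(y\mid x)}$. Conditional on the past and the chosen node, $\mathbb E\ell=1-h(x)$ and $\mathbb E\ell^2\le1$. For a run, let $L=\prod\ell$ and $W=\prod(1-h(x))$, with products over its expansions. Mark each node independently with probability $h$ of its type. Then $1-\mathbb EW$ is the probability that the run expands a marked node.

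**Step 1: logging runs rarely meet the marks of $\hat P$.** Write $L=W\tilde L$, where $\tilde L=\prod\ell/(1-h)$ and $0/0$ is read as $1$. Each factor has conditional mean $1$, so $\mathbb E\tilde L=1$. By Cauchy–Schwarz, $\mathbb E\sqrt L\le\sqrt{\mathbb EW}$.

The likelihood ratio of a run is $L^2$. If a logging run has $1-\mathbb EW>\eta$, Markov's inequality shows that $P'$ has likelihood at least that of $P$ on the $N$ runs with probability at most $e^{-\eta N/2}\le\delta/|\mathcal M|$. So with probability at least $1-\delta$, the kernel $P'=\hat P$ has $1-\mathbb EW\le\eta$ for a fresh logging run. Fix any $P'$ with this property.

**Step 2: every algorithm rarely meets these marks.** Define an auxiliary flat model with the same types and children. Its outcome consists of the original outcome and the children's marks. It reports a solution, of value $0$, exactly when some child is marked. This outcome is obtained from the original one by a random map that does not depend on the parent's type, so (1) still holds.

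A logging run expands the root and every node generated in its first $n$ steps. Hence the root is marked with probability at most $\eta$, and SPAN succeeds in the auxiliary model within $n$ steps with probability at most $\eta$. Any algorithm $A$ for the original model can be run in the auxiliary one. By Theorem 1(c) with $\delta=\eta$, it generates a marked child within $B$ steps with probability at most $2\eta$. Including the root, its first $B$ steps satisfy $1-\mathbb EW\le3\eta$.

**Step 3: rare marks imply close laws.** Let $\psi(a)=(1-a)_+^2$. For a single expansion and $0\le a\le1$,

$$\mathbb E\psi(a\ell)\le\mathbb E(1-a\ell)^2\le(1-a)^2+2ah\le\psi(a)+2h.$$

For $a>1$ the final bound still holds, because $\psi(a\ell)\le\psi(\ell)$. Let $L_t$ and $W_t$ be the products after $t$ steps of $A$. The factor $1-h$ at step $t$ is determined before the outcome is drawn, so

$$\mathbb E[W_t\psi(L_t)]\le\mathbb E[W_{t-1}\psi(L_{t-1})]+2\,\mathbb E[W_{t-1}-W_t].$$

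Summing gives $\mathbb E[W\psi(L)]\le2(1-\mathbb EW)$. Since $\psi\le1$, we get $\mathbb E\psi(L)\le3(1-\mathbb EW)\le9\eta$. The total variation distance between the two laws is

$$\mathbb E(1-L^2)_+\le2\,\mathbb E(1-L)_+\le2\sqrt{9\eta}=\varepsilon. \qquad ∎$$

## Appendix D Proof of Theorem 4

For the upper bound, let $X$ be the set of feature values in the queue, and take a minimizer $\lambda$ in the definition of $\Lambda(\mathcal F)$. Expand a node with feature value $a$ with probability proportional to $\lambda_a$. Given $g$, take $f$ from the definition of realizability. For every open node $s$,

$$Pg(x_s)\le\kappa f(\phi(x_s))\le\kappa\sum_a\lambda_af(a)\le\kappa\Lambda(\mathcal F)\sum_uw_uPg(x_u).$$

This is (2).

For the converse, fix a finite set $X$, an integer $n$ and a small $q>0$. Put $\beta=1-q$ and $\rho=1-q/\Lambda$. The initial queue has $n$ childless nodes for each $a\in X$, with type and feature value $a$. For $f\in\mathcal F$ and small $\eta>0$, consider the model in which such a node yields a solution of value $0$ with probability $\eta f(a)$.

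This model is $(\mathcal F,\kappa)$-realizable once $1-\eta f\ge1/\kappa$ on $X$. Indeed, if $g$ takes the values $g_0$ on failure and $g_1$ on success, then $Pg$ lies between $(g_0+g_1\eta f)/\kappa$ and $g_0+g_1\eta f$.

Run the given algorithm with no solution ever reported, and define

$$\lambda_a=\sum_{t\ge1}\rho^t\Pr(\text{step }t\text{ expands a node of type }a).$$

These numbers do not depend on $f$ or $\eta$, and $\sum_a\lambda_a\le\Lambda/q$. In the model above, $\mathbb E\rho^{T_0}\le\eta\sum_a\lambda_af(a)$. A competitor that expands the $n$ nodes of type $s$ has

$$\mathbb E\,\beta^{T_0}=\eta f(s)\sum_{t=1}^n\beta^t+O(\eta^2).$$

Apply the assumed inequality, divide by $\eta$ and let $\eta\to0$. This shows that $\lambda/\sum_{t=1}^n\beta^t$ is feasible for $X$. The minimum for $X$ is therefore at most $(\Lambda/q)/\sum_{t=1}^n\beta^t$. Letting $n\to\infty$ and then $q\to0$ bounds it by $\Lambda$. Since $X$ was arbitrary, $\Lambda(\mathcal F)\le\Lambda$. ∎
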